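\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\df}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A sharp phase transition in sampling from Restricted Boltzmann Machines with general weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kwon, Qin, Wang and Wei showed that the Gibbs sampler for a Restricted Boltzmann Machine whose weights all equal $c/n$ has a phase transition at $c_\star\approx-5.87$. At $c_\star$ they placed the mixing time between $n^{1/4-o(1)}$ and $O(n^5)$. We prove that it is of order $\sqrt n$ and that there is no cutoff. We also remove the assumption that the weights are equal. For machines with weights of either sign, given bounds on the row and column sums, and a given margin for the inputs of the hidden nodes, we find the exact threshold for rapid mixing. The worst-case mixing time is $\Theta(\log N)$ below the threshold, $\Theta(\sqrt N)$ on it, and $e^{\Theta(N)}$ above it, where $N$ is the size of the smaller layer. The main step is to show that, once some hidden nodes have been revealed, a Gaussian smoothing of the hidden inputs is log-concave with a quartic modulus of convexity.
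\end{abstract}

\section{Introduction}\label{sec:intro}

A Restricted Boltzmann Machine (RBM) is a distribution on two layers of binary variables in which only variables from different layers interact. Given one layer, the variables of the other are independent. The usual way to sample from an RBM is therefore to update the two layers in turn. The mixing time of this Gibbs sampler determines the cost of estimating the gradient of the likelihood during training.

Few bounds on this mixing time are available. Tosh \cite{tosh} proved logarithmic mixing when the weight matrix satisfies $\|W\|_1\|W^T\|_1<4$. Feng, Guo and Yang \cite{fgy} proved polylogarithmic mixing when the biases are nonnegative and all nonzero weights exceed a positive constant. The work closest to ours is that of Kwon, Qin, Wang and Wei \cite{kqww}, who take $n$ nodes in each layer, zero biases, and $W_{ij}=c/n$. Their main theorem gives a mixing time of $O(\log n)$ for $c>c_\star\approx-5.87$ and an exponential lower bound for $c<c_\star$. At $c_\star$ it gives the bounds $n^{1/4-o(1)}$ and $O(n^5)$. They ask whether there is cutoff, and what happens for layers of different sizes.

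We determine the critical mixing time up to a constant factor, and we do so for general weight matrices and layer sizes. In particular, $c_\star$ turns out to be the threshold for a whole class of RBMs, in which the machine with equal weights is, up to a constant, the slowest critical member.

The order $\sqrt n$, counted in sweeps, agrees with the order $n^{3/2}$ of single-site updates for the critical Curie--Weiss model \cite{llp,dlp}. Chen, Chen, Yin and Zhang \cite{ccyz} obtain $O(n^{3/2}\log n)$ single-site updates for Ising models with a positive semidefinite interaction matrix of norm one. That result does not reach $c_\star$, since a bound on the operator norm alone cannot go past $|c|=4$. Polynomial bounds for single-site dynamics at the tree uniqueness threshold are given in \cite{ccyz,edge}.

Our upper bound has three ingredients.
\begin{itemize}
\item A tangent line inequality (Lemma \ref{lem:tangent}) converts the stability of a one-dimensional map into an inequality that is linear in the visible configuration. It can then be summed against arbitrary weights.
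\item We add Gaussian noise to the inputs of the hidden nodes and prove that the resulting law is log-concave, with a quartic gain. Passing to a smoothed log-concave law is an idea of Bauerschmidt and Bodineau \cite{bb}. In their setting the spins are independent given the smoothed variable. In ours they are not, and we bound their covariance by the discrete Bochner method \cite{bcdp}, using a two-spin estimate in the spirit of \cite{wang}.
\item The Bochner method makes errors that are quadratic in the weights, and at the threshold there is no room for them. We create room by revealing each active hidden node at a rate given by its sum of squared weights. This is an inhomogeneous form of the field dynamics \cite{cfyz,ce}. Weitz's recursion \cite{weitz} shows that it costs only a constant factor. We apply the recursion two levels at a time, as is done for the bipartite hard-core model in \cite{ll,cly}.
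\end{itemize}

\subsection{RBMs and the alternating sampler}

An RBM with weights $W\in\R^{n\times n'}$ and biases $a\in\R^n$, $b\in\R^{n'}$ is the distribution
\[
\mu(v,h)\propto\exp\big(a\cdot v+b\cdot h+v^TWh\big),\qquad v\in\{0,1\}^n,\ h\in\{0,1\}^{n'}.
\]
The \emph{input} of hidden node $j$ is $I_j(v)=b_j+\sum_iW_{ij}v_i$. With $\sigma(x)=e^x/(1+e^x)$, we have $\mu(h_j=1\mid v)=\sigma(I_j(v))$.

One step, or sweep, of the Gibbs sampler $(Y_t)_{t\ge0}$ draws $v$ from $\mu(\cdot\mid h)$ and then $h$ from $\mu(\cdot\mid v)$. The mixing time $\tau$ of a chain is the least $t$ at which its total variation (TV) distance from stationarity is less than $1/4$ for every initial state.

\subsection{Our setup}\label{subsec:setup}

Let $r,s>0$ and $\beta>-s/2$. We say that an RBM has \emph{type} $(r,s,\beta)$ if
\[
\max_i\sum_j|W_{ij}|\le r,\qquad \max_j\sum_i|W_{ij}|\le s,
\]
and each hidden node $j$ satisfies either $\max_vI_j(v)\le-\beta$ or $\min_vI_j(v)\ge\beta$. Nothing is assumed about the visible biases, the degrees, or the ratio $n/n'$. Let $\tau_N(r,s,\beta)$ be the supremum of the mixing times of the Gibbs samplers of all RBMs of this type with $\min(n,n')\le N$. The threshold will be expressed through
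\begin{equation}\label{eq:rho}
\theta=\max_{0\le y\le s}\ \sigma'(\beta+y)\,y\Big(1-\frac ys\Big),\qquad \rho=r\theta .
\end{equation}

\begin{remark}
Suppose that $b=0$. The condition on the inputs holds with $\beta=0$ exactly when each column of $W$ has a single sign, which may vary with the column. For $\beta<0$, each column may also carry weights of the opposite sign with total size $|\beta|$. At the excluded endpoint $\beta=-s/2$ the condition is empty, and \eqref{eq:rho} becomes $\rho=rs/16$.
\end{remark}

The one-parameter model of \cite{kqww} has $n=n'$, $a=b=0$ and $W_{ij}=c/n$, so its type is $(|c|,|c|,0)$. Its layer averages form a Markov chain with kernel $K_{c,n}(x,\cdot)=n^{-1}\mathsf{Bin}(n,\sigma(cx))$, which takes two steps per sweep. By \cite[Section 1.2]{kqww}, the worst-case TV distance of this chain at time $2t$ lies between those of the Gibbs sampler at times $t+1$ and $t$. The critical value is $c_\star=-1-x_\star-e^{x_\star}$, where $x_\star\sigma(x_\star)=1$.

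Throughout, $C$ denotes a positive constant that may change from line to line. It depends only on $(r,s,\beta)$, and it can be chosen uniformly on compact subsets of $\{r,s>0,\ \beta>-s/2\}$. In particular, it stays bounded as $\rho\uparrow1$ within such a set. The one exception is Section \ref{sec:slow}, where the parameters are fixed.

\subsection{Main results}

For $\delta>0$ put
\[
T(\delta,N)=\frac{\log(1+\delta\sqrt N)}{\delta},\qquad\text{and}\qquad T(0,N)=\sqrt N .
\]

\begin{theorem}\label{thm:main}
Let $r,s>0$ and $\beta>-s/2$, and write $\tau_N=\tau_N(r,s,\beta)$. As $N\to\infty$:
\begin{itemize}
\item If $\rho<1$, then $\tau_N=\Theta(\log N)$.
\item If $\rho>1$, then $\log\tau_N=\Theta(N)$.
\item If $\rho=1$, then $\tau_N=\Theta(\sqrt N)$.
\end{itemize}
More precisely, let $\rho\le1$ and $\delta=1-\rho$. Then for all $N\ge1$,
\begin{equation}\label{eq:window}
C^{-1}T(\delta,N)\le\tau_N\le C\,T(\delta,N).
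\end{equation}
Moreover, for every RBM of this type with $\min(n,n')\le N$, every initial state and every $t\ge1$,
\begin{equation}\label{eq:KL}
\KL\big(\mathrm{law}(Y_{t+1})\,\|\,\mu\big)\le N\Big(\frac{\delta}{e^{\delta t/C}-1}\Big)^2 ,
\end{equation}
where the right side means $C^2N/t^2$ if $\delta=0$.
\end{theorem}

When $r=s$ and $\beta=0$, the equation $\rho=1$ says that $r=|c_\star|$. This leads to the following statement.

\begin{corollary}\label{cor:one}
\begin{enumerate}
\item[(i)] Let $b=0$, let each column of $W$ have a single sign, and let $\|W\|_1$ and $\|W^T\|_1$ be at most $|c_\star|$. Then the mixing time is $O(\sqrt N)$, where $N=\min(n,n')$. It is $O(\log N)$ if $|c_\star|$ is replaced by any smaller constant.
\item[(ii)] Uniformly in $c\in[c_\star,-1]$ and $n\ge1$, we have $\tau(K_{c,n})=\Theta\big(T(c-c_\star,n)\big)$. In particular,
\[
\tau(K_{c_\star,n})=\Theta(\sqrt n).
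\]
\item[(iii)] The chains $K_{c_\star,n}$ do not have cutoff.
\end{enumerate}
\end{corollary}

Section \ref{sec:general} explains the strategy and states the entropy inequality behind our upper bounds. Section \ref{sec:fast} deduces \eqref{eq:KL} and the upper bound in \eqref{eq:window} from it. Section \ref{sec:slow} treats $\rho>1$. Section \ref{sec:critical} proves the lower bound in \eqref{eq:window}, the entropy inequality, and Corollary \ref{cor:one}.

\section{General Strategy of the Proof}\label{sec:general}

\subsection{A dynamical system}\label{ssec:dyn}

As in \cite{kqww}, lower bounds come from comparing the sampler with a deterministic map. The \emph{homogeneous machine} with visible bias $a\in\R$ is defined by
\[
w=\frac{\min(r,s)}N,\quad n=\lfloor s/w\rfloor,\quad n'=\lfloor r/w\rfloor,\quad W_{ij}=-w,\quad a_i=a,\quad b_j=-\beta .
\]
It has type $(r,s,\beta)$, and $\min(n,n')=N$. Let $\phi_t\in[a-r,a]$ be the value of $a-w\sum_jh_j$ after $t$ sweeps. This is a Markov chain, and it approximately follows the map
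\[
G(\phi)=a-r\,\sigma\big(-\beta-s\,\sigma(\phi)\big).
\]
Indeed, given $\phi_t$, the next value of $X=w\sum_iv_i$ has mean $s\sigma(\phi_t)+O(1/N)$ and variance $O(1/N)$. Given $X$, the variable $\phi_{t+1}$ has mean $a-r\sigma(-\beta-X)+O(1/N)$ and variance $O(1/N)$. Taylor's theorem and Hoeffding's inequality give
\begin{gather}
\big|E[\phi_{t+1}-G(\phi_t)\mid\phi_t]\big|\le C/N,\qquad E\big[(\phi_{t+1}-G(\phi_t))^2\mid\phi_t\big]\le C/N,\label{eq:moments}\\
P\big(|\phi_{t+1}-G(\phi_t)|>\epsilon\mid\phi_t\big)\le4e^{-N\epsilon^2/C}\qquad\text{for }\epsilon\ge C/N.\label{eq:hoeffding}
\end{gather}
Write $q(y)=\sigma'(\beta+y)$. Then $G'(\phi)=r\,q(y)\,y(1-y/s)$ with $y=s\sigma(\phi)$. So $G$ is increasing, and $\rho$ is its largest slope.

The next lemma, proved in Appendix \ref{app:dyn}, is what links $\rho$ to general weight matrices.

\begin{lemma}\label{lem:tangent}
The maximum in \eqref{eq:rho} is attained at a unique point $\bar y=\alpha s$. The number $\alpha$ lies in $(0,1/2)$ and is smooth in $(s,\beta)$. Let $\ell(y)=(1-2\alpha)y+\alpha^2s$. Then for all $y\in\R$ and $D\ge0$,
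\[
q(y)\big(\ell(y)-D\big)\le\theta-C^{-1}\min\{1,\ (y-\bar y)^2+D\}.
\]
\end{lemma}

The function $\ell$ will arise from the elementary relations
\begin{equation}\label{eq:linear}
p(1-p)\le(1-2\alpha)p+\alpha^2\quad(0\le p\le1),\qquad (x-\alpha)^2=(1-2\alpha)x+\alpha^2\quad(x=0,1).
\end{equation}
The slope of $G$ is largest at $\bar\phi=\sigma^{-1}(\alpha)$. This point is fixed by $G$ when $a$ equals $\bar a=\bar\phi+r\sigma(-\beta-\bar y)$.

\subsection{An entropy inequality for the upper bounds}

For a positive function $f$, let $\Ent f=E[f\log f]-Ef\log Ef$. Let $\Ent(f\mid Z)$ be the same quantity under the conditional law given $Z$. We use the standard facts
\begin{equation}\label{eq:chain}
\Ent f=E\Ent(f\mid Z)+\Ent E[f\mid Z],\qquad E\Ent(f\mid Z,Z')\le E\Ent(f\mid Z),
\end{equation}
and the variational bound $\KL(\nu\|\pi)\ge\nu(g)-\log\pi(e^g)$.

\begin{proposition}\label{pro:entropy}
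Let $\rho=1-\delta\le1$, and let $(v,h)$ follow an RBM of type $(r,s,\beta)$ with $\min(n,n')\le N$. For every positive function $f$ of $v$ and every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:entropy}
\Ent f\le\frac{C}{\delta+\epsilon}\,E\Ent(f\mid h)+C\epsilon^2N\,Ef .
\end{equation}
\end{proposition}

The quantity $E\Ent(f\mid h)$ is the entropy lost in half a sweep. So \eqref{eq:entropy} says that a critical sampler loses entropy at rate about $\epsilon$ for as long as its entropy exceeds a multiple of $\epsilon^2N$.

We also need a crude bound that holds for every $\rho$. The total weight satisfies
\begin{equation}\label{eq:total}
\sum_{i,j}|W_{ij}|\le\min(rn,sn')\le CN .
\end{equation}
Hence $|v^TWh|\le CN$ for all $v,h$, and so
\begin{equation}\label{eq:crude}
e^{-CN}\le\mu(v\mid h)/\mu(v)\le e^{CN}.
\end{equation}

\section{Fast Mixing when $\rho\le1$}\label{sec:fast}

We prove \eqref{eq:KL} and the upper bound in \eqref{eq:window}, assuming Proposition \ref{pro:entropy}.

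For $t\ge1$, the density $f_t$ of $Y_t$ with respect to $\mu$ is a positive function of $v$ alone, and $f_{t+1}=E\big[E[f_t\mid h]\mid v\big]$. Put $H_t=\Ent f_t=\KL(\mathrm{law}(Y_t)\|\mu)$. By \eqref{eq:chain} and \eqref{eq:crude},
\[
H_{t+1}\le H_t-E\Ent(f_t\mid h),\qquad H_t\le H_1\le CN .
\]
Take the same constant $C$ here and in \eqref{eq:entropy}. We may assume that $H_t>0$. The choice $\epsilon^2=H_t/(2CN)$ gives $E\Ent(f_t\mid h)\ge(\delta+\epsilon)H_t/(2C)$. Thus, for a constant $\eta\in(0,1]$,
\[
H_{t+1}\le H_t\big(1-\eta\delta-\eta\sqrt{H_t/N}\big).
\]
Let $x_t=\sqrt{N/H_t}$. Since $(1-u)^{-1/2}\ge1+u/2$, we get $x_{t+1}\ge(1+\eta\delta/2)x_t+\eta/2$. Therefore
\[
x_{t+1}\ge\frac{(1+\eta\delta/2)^t-1}{\delta}\ge\frac{e^{\eta\delta t/4}-1}{\delta},
\]
where the fractions are read as limits if $\delta=0$. This is \eqref{eq:KL}.

By Pinsker's inequality, the TV distance is less than $1/4$ once $x_{t+1}\ge3\sqrt N$. This holds for $t\ge(12/\eta)\,T(\delta,N)$. As $T(\delta,N)\ge\log2$, the upper bound in \eqref{eq:window} follows.

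\section{Slow Mixing when $\rho>1$}\label{sec:slow}

By \eqref{eq:crude}, the law after one sweep from any state is at least $e^{-CN}\mu$. Hence $\log\tau_N\le CN$.

For the lower bound we follow the argument of \cite[Section 4]{kqww}. Take the homogeneous machine with $a=\bar a$. Since $G(\bar\phi)=\bar\phi$ and $G'(\bar\phi)>1$, there are $x,\epsilon>0$ with
\[
G(\bar\phi+x)>\bar\phi+x+\epsilon,\qquad G(\bar\phi-x)<\bar\phi-x-\epsilon .
\]
The range of $G$ lies in $(a-r,a)$. So for large $N$, the chain started from $h\equiv0$ begins in $[\bar\phi+x,a]$, and the chain started from $h\equiv1$ begins in $[a-r,\bar\phi-x]$. By \eqref{eq:hoeffding} and the monotonicity of $G$, each leaves its interval with probability at most $4e^{-N/C}$ per sweep. Their laws at time $t$ are therefore at TV distance at least $1-8te^{-N/C}$. This gives $\tau_N\ge e^{N/C}/16$ for large $N$.

\section{Sharp Bounds at and near $\rho=1$}\label{sec:critical}

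In this section $\rho=1-\delta\le1$.

\subsection{A lower bound on the mixing time}

Taking $a=\bar a$ in the next result gives the lower bound in \eqref{eq:window}.

\begin{proposition}\label{pro:lower}
Suppose that $G$ has a fixed point $\phi^*$ with $|\phi^*-\bar\phi|\le C_1\delta$. Then the homogeneous machine has $\tau\ge T(\delta,N)/C$, where $C$ may also depend on $C_1$.
\end{proposition}

\begin{proof}
Since $\tau\ge1$ and $T(\delta,N)\le\sqrt N$, we may assume that $N$ is large. The fixed point is at distance at least $1/C$ from both ends of $[a-r,a]$. So the initial states $h\equiv0$ and $h\equiv1$ give values $\phi_0$ on opposite sides of $\phi^*$, at distance at least $1/C$ from it. Fix one of them. The orbit $G^t(\phi_0)$ stays on its side of $\phi^*$. Let $x_t=|G^t(\phi_0)-\phi^*|\le r$.

The function $\log G'$ has a bounded second derivative, and its maximum is $\log\rho\ge-C\delta$, attained at $\bar\phi$. Hence $\log G'(\phi)\ge-C(\delta+(\phi-\phi^*)^2)$, and $x_{t+1}\ge x_te^{-C(\delta+x_t^2)}$. As $x_t\le r$, this implies $x_{t+1}^{-2}\le e^{C\delta}(x_t^{-2}+C)$. Thus
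\[
x_t^{-2}\le Ct\,e^{C\delta t}\qquad(t\ge1).
\]
Next let $D_t=\phi_t-G^t(\phi_0)$. Since $G$ is $1$-Lipschitz and $|D_t|\le r$, \eqref{eq:moments} gives $ED_{t+1}^2\le ED_t^2+C/N$. By Chebyshev's inequality, for a constant $C_2$,
\[
P(|D_t|\ge x_t)\le C_2\,t^2e^{C_2\delta t}/N .
\]
Suppose that $t\le\eta T(\delta,N)$ with $\eta\le1/C_2$, and put $L=\log(1+\delta\sqrt N)$. If $\delta>0$, then
\[
te^{C_2\delta t/2}\le\eta\delta^{-1}Le^{L/2}\le\eta\delta^{-1}(e^L-1)=\eta\sqrt N .
\]
The same bound is immediate if $\delta=0$. Choose $\eta$ so that also $C_2\eta^2\le1/8$. Then each of the two chains is on its original side of $\phi^*$ with probability at least $7/8$. Their laws are at TV distance at least $3/4$, so $\tau>t$.
\end{proof}

\subsection{Proof of the entropy inequality}\label{ssec:upper}

\subsubsection{Normal form and tools}

Replacing $h_j$ by $1-h_j$ changes the sign of $I_j$ and alters the visible biases. We may therefore assume that $I_j\le-\beta$ for every $j$. Put
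\[
w_{ij}=|W_{ij}|,\qquad s_j=\sum_iw_{ij}\le s,\qquad\omega_j=\sum_iw_{ij}^2\le s^2 .
\]
Let $v_{ij}=v_i$ if $W_{ij}\le0$ and $v_{ij}=1-v_i$ otherwise. Let $S_j(v)=\sum_iw_{ij}v_{ij}\in[0,s]$. Then
\begin{equation}\label{eq:normal}
\mu(v,h)\propto\exp\Big(a\cdot v-\sum_jh_j\big(\beta+d_j+S_j(v)\big)\Big),
\end{equation}
where $d_j=-\beta-\max_vI_j(v)\ge0$. For a function $g$ on a cube, $\partial_ig$ is its value with coordinate $i$ set to $1$ minus its value with that coordinate set to $0$. Thus $\partial_iS_j=-W_{ij}$.

Our first tool is a revealing procedure. Let $x_1,\dots,x_m$ be $\{0,1\}$-valued random variables on a finite probability space with law $\pi$. Take independent exponential clocks with rates $\lambda_i\ge0$. Let $R_u$ be the set of those $i$ with $x_i=1$ whose clock has rung by time $u$. The conditional law given $R_u=R$ is
\[
\pi_{u,R}\propto\pi\cdot\ind\{x_i=1\text{ for }i\in R\}\exp\Big(-u\sum_{i\notin R}\lambda_ix_i\Big).
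\]
Let $\psi(p,m)=p\log(p/m)-p+m$. The following is a version, with unequal rates, of the entropy conservation principle of Chen and Eldan \cite{ce}.

\begin{lemma}\label{lem:reveal}
Suppose that for all $u\le U$, all $R$, and all laws $\nu$ with the same support as $\pi_{u,R}$,
\begin{equation}\label{eq:EI}
\sum_{i\notin R}\lambda_i\,\psi\big(\nu(x_i),\pi_{u,R}(x_i)\big)\le M\KL(\nu\|\pi_{u,R}).
\end{equation}
Then $\Ent f\le e^{MU}E\Ent(f\mid R_U)$ for every positive $f$.
\end{lemma}

\begin{proof}
Let $F=\pi_{u,R_u}(f)$, $\nu=f\pi_{u,R_u}/F$, $p_i=\nu(x_i)$ and $m_i=\pi_{u,R_u}(x_i)$. The process $(R_u)$ is Markov. It adds $i\notin R_u$ at rate $\lambda_im_i$, and $F$ then jumps to $Fp_i/m_i$. Between jumps, $\df F/\df u=-F\sum_{i\notin R_u}\lambda_i(p_i-m_i)$. Therefore
\[
\frac{\df}{\df u}E[F\log F]=E\Big[F\sum_{i\notin R_u}\lambda_i\psi(p_i,m_i)\Big]\le M\,E\Ent(f\mid R_u).
\]
Since $E\Ent(f\mid R_u)=E[f\log f]-E[F\log F]$, Gr\"onwall's inequality finishes the proof.
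\end{proof}

The second tool handles machines whose visible layer is almost deterministic. It is proved in Appendix \ref{app:frozen}.

\begin{lemma}\label{lem:frozen}
There is $\eta_0=\eta_0(r,s)>0$ with the following property. Consider an RBM with arbitrary biases, with absolute row sums at most $r$ and absolute column sums at most $s$. If $\mu(v_i=1\mid h)\notin(\eta_0,1-\eta_0)$ for all $i$ and $h$, then $\Ent f\le C\,E\Ent(f\mid h)$ for every positive function $f$ of $v$.
\end{lemma}

\subsubsection{Increasing the margins}

The first step raises each $d_j$ to a large multiple of $\omega_j$. It rests on the following bound, proved in Appendix \ref{app:weitz}, which remains valid at $\rho=1$.

\begin{lemma}\label{lem:influence}
Let $\eta_1=\alpha^2\theta/2$. Under any law of the form \eqref{eq:normal} with $d_j\ge-\eta_1\omega_j$ for all $j$,
\[
\max_j\sum_k\omega_k\,|\Cov(h_j,h_k)|\le2/\alpha^2 .
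\]
\end{lemma}

\begin{lemma}\label{lem:margin}
Let $A\ge1$. Run the revealing procedure under $\mu$ on the variables $h_j$, with rates $\lambda_j=\omega_j\ind\{d_j<A\omega_j\}$. Given $R_A$, the unrevealed nodes have a law of the form \eqref{eq:normal} with $d_j\ge A\omega_j$ for all $j$. Moreover, $\Ent f\le C_A\,E\Ent(f\mid R_A)$, where $C_A$ depends only on $A$ and the type.
\end{lemma}

\begin{proof}
Conditioning on $R_u=R$ deletes the hidden nodes in $R$, changes the visible biases, and replaces $d_j$ by $d_j+u\lambda_j$ for $j\notin R$. It does not change $\omega_j$. This proves the first claim.

For the second we verify \eqref{eq:EI}. Let $\pi$ be the conditional law, and let $m_j=\pi(h_j)$ and $p_j=\nu(h_j)$. All sums are over $j\notin R$. For numbers $|z_j|\le\eta_1$, put $g=\sum_j\omega_jz_j(h_j-m_j)$. Lemma \ref{lem:influence} applies to the law proportional to $e^{tg}\pi$ for each $t\in[0,1]$. Under that law,
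\[
\Var g\le\sum_{j,k}\omega_j\omega_k|\Cov(h_j,h_k)|\frac{z_j^2+z_k^2}2\le\frac2{\alpha^2}\sum_j\omega_jz_j^2 .
\]
Integrating twice in $t$ gives $\log\pi(e^g)\le\alpha^{-2}\sum_j\omega_jz_j^2$. Take $z_j=\eta(p_j-m_j)$ with $\eta=\min(\eta_1,\alpha^2/2)$. The variational bound yields
\[
\KL(\nu\|\pi)\ge\frac\eta2\sum_j\omega_j(p_j-m_j)^2 .
\]
If $\lambda_j>0$ and $u\le A$, then $d_j+u\lambda_j\le2As^2$, so $m_j\ge\sigma(-\beta-2As^2-s)$. Since $\psi(p,m)\le(p-m)^2/m$, condition \eqref{eq:EI} holds with a constant $M$. Now apply Lemma \ref{lem:reveal}.
\end{proof}

\subsubsection{Gaussian smoothing}

Let $Z$ be a standard Gaussian vector in $\R^{n'}$, independent of $(v,h)$, and put $\xi=\sqrt\gamma\,S(v)+Z$. The conditional law $\pi_\xi$ of $v$ given $\xi$ has the form
\begin{equation}\label{eq:posterior}
\pi(v)\propto\exp\Big(a'\cdot v-\frac\gamma2|S(v)|^2\Big)\prod_j\big(1+e^{-\beta-d_j-S_j(v)}\big),
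\end{equation}
with $a'=a-\sqrt\gamma\,W\xi$. The next lemma is the central estimate of the paper. Its proof is in Appendix \ref{app:cov}.

\begin{lemma}\label{lem:cov}
There are $A\in[1,C]$ and $\gamma\in[1/C,1/4]$, depending only on the type, with the following property. If $d_j\ge A\omega_j$ for all $j$, then for every $a'\in\R^n$ the law \eqref{eq:posterior} satisfies
\begin{align}
\gamma\Cov_\pi(S)&\preceq I-C^{-1}\diag\big(\pi(\kappa_j)\big),\qquad\text{where }\kappa_j=\delta+s-s_j+(S_j-\bar y)^2,\label{eq:covS}\\
\Cov_\pi(v)&\preceq C\diag\big(\Var_\pi v_i\big).\label{eq:covv}
\end{align}
\end{lemma}

Fix these $A$ and $\gamma$. In Lemmas \ref{lem:convex}--\ref{lem:compare} we assume that $d_j\ge A\omega_j$ for all $j$.

Let $e^{-V}$ be the density of $\xi$. Direct differentiation gives $\nabla^2V(\xi)=I-\gamma\Cov_{\pi_\xi}(S)$, so $V$ is convex by \eqref{eq:covS}. The term $(S_j-\bar y)^2$ gives more than convexity, and it is the source of the exponent $1/2$.

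\begin{lemma}\label{lem:convex}
For all $\xi,z\in\R^{n'}$ and $\epsilon\in(0,1]$,
\[
V(\xi+z)-V(\xi)-\nabla V(\xi)\cdot z\ge C^{-1}(\delta+\epsilon)|z|^2-C\epsilon^2N .
\]
\end{lemma}

\begin{proof}
Let $H(u)=\nabla^2V(\xi+uz)$. The left side equals $\int_0^1(1-u)\,z^THz\,\df u$, which is at least $\frac12\int_0^{1/2}z^THz\,\df u$. Put
\[
m_j(u)=\sqrt\gamma\,\big(\pi_{\xi+uz}(S_j)-\bar y\big),\qquad g_j(u)=m_j(u)-uz_j .
\]
Then $m'=\gamma\Cov(S)z=z-Hz$, so $g'=-Hz$. Since $0\preceq H\preceq I$, we have $z^THz\ge|g'|^2$. Averaging this with the bound from \eqref{eq:covS} and Jensen's inequality gives
\[
z^THz\ge C^{-1}\sum_j\Big[(\delta+s-s_j)z_j^2+z_j^2m_j^2+(g_j')^2\Big].
\]
With integrals over $[0,1/2]$, Cauchy--Schwarz gives $\int(g_j-g_j(0))^2\le\int(g_j')^2$. Hence
\[
\frac{z_j^2}{96}\le\int\big(uz_j+g_j(0)\big)^2\df u=\int\big(m_j-(g_j-g_j(0))\big)^2\df u\le2\int\big(m_j^2+(g_j')^2\big)\df u .
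\]
The left side in the lemma is therefore at least
\[
C^{-1}\sum_j\Big[(\delta+s-s_j)z_j^2+\min(z_j^2,z_j^4)\Big].
\]
If $s_j\le s/2$, then $(s-s_j)z_j^2\ge\epsilon sz_j^2/2$. By \eqref{eq:total}, at most $CN$ indices have $s_j>s/2$. For these we use $\min(z_j^2,z_j^4)\ge\epsilon z_j^2-\epsilon^2$.
\end{proof}

A modulus of convexity yields a logarithmic Sobolev inequality \cite{bl}. We use the transport argument of Cordero-Erausquin \cite{cordero}.

\begin{lemma}\label{lem:smooth}
For every positive function $f$ of $v$ and every $\epsilon\in(0,1]$,
\[
\Ent f\le\frac C{\delta+\epsilon}E\Ent(f\mid\xi)+C\epsilon^2N\,Ef .
\]
\end{lemma}

\begin{proof}
Assume that $Ef=1$, and let $F(\xi)=\pi_\xi(f)$. Write the bound of Lemma \ref{lem:convex} as $\lambda|z|^2/2-D$. Both $Fe^{-V}$ and $e^{-V}$ are finite mixtures of Gaussian densities. The Knothe--Rosenblatt map $\xi\mapsto\xi+z(\xi)$ from the first to the second is thus smooth, and its Jacobian is triangular with positive diagonal. By the change of variables formula and $\log x\le x-1$,
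\[
\log F\le V(\xi)-V(\xi+z)+\operatorname{div}z\le\operatorname{div}z-\nabla V\cdot z-\frac\lambda2|z|^2+D .
\]
Integrate against $Fe^{-V}$ and integrate by parts. Smooth cutoffs justify this, because $z\in L^2(Fe^{-V})$ and both $\log F$ and $\nabla\log F$ are bounded. We obtain
\[
\Ent F\le\int\Big(-z\cdot\nabla\log F-\frac\lambda2|z|^2\Big)Fe^{-V}+D\le\frac1{2\lambda}E\frac{|\nabla F|^2}F+D .
\]
Fix $\xi$ and let $\nu=f\pi_\xi/F$. Then $\nabla F=\sqrt\gamma\,F\,(\nu(S)-\pi_\xi(S))$. Since $\gamma\Cov_{\pi_{\xi'}}(S)\preceq I$ for every $\xi'$, we have
\[
\log\pi_\xi\big(e^{\sqrt\gamma\,x\cdot(S-\pi_\xi(S))}\big)\le|x|^2/2\qquad\text{for all }x\in\R^{n'}.
\]
The variational bound then gives $\gamma|\nu(S)-\pi_\xi(S)|^2\le2\KL(\nu\|\pi_\xi)$, that is, $|\nabla F|^2/F\le2\Ent(f\mid\xi)$. By \eqref{eq:chain}, $\Ent f\le(1+1/\lambda)E\Ent(f\mid\xi)+D$.
\end{proof}

\subsubsection{Returning to the Gibbs sampler}

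\begin{lemma}\label{lem:compare}
For every positive function $f$ of $v$, we have $E\Ent(f\mid\xi)\le C\,E\Ent(f\mid h)$.
\end{lemma}

\begin{proof}
Let $x_i=v_i$ if $a_i\le0$, and $x_i=1-v_i$ otherwise. Reveal the $x_i$ at rate one until the time $U=r+\log(1/\eta_0)$, using clocks independent of $(v,h,\xi)$.

We first check \eqref{eq:EI} for $\pi=\pi_\xi$, by the usual passage from covariance bounds to entropic independence \cite{ajkpv,ce}. Every exponential tilt of $\pi_{u,R}$ is a limit of laws \eqref{eq:posterior}, so it satisfies \eqref{eq:covv}. Let $\Phi$ be the Legendre transform of the log-Laplace transform of $(x_i)_{i\notin R}$ under $\pi_{u,R}$. At a point $p$ of the open cube, $\nabla^2\Phi(p)$ is the inverse covariance of the tilt with mean $p$. Hence $\nabla^2\Phi(p)\succeq C^{-1}\diag(1/p_i)$.

Let $m$ be the mean under $\pi_{u,R}$. The function $p\mapsto\sum_i\psi(p_i,m_i)$ has Hessian $\diag(1/p_i)$. Both it and $\Phi$ vanish to first order at $m$. So for $\nu$ with mean $p$,
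\[
\sum_{i\notin R}\psi(p_i,m_i)\le C\,\Phi(p)\le C\KL(\nu\|\pi_{u,R}).
\]
Lemma \ref{lem:reveal} and \eqref{eq:chain} now give
\[
E\Ent(f\mid\xi)\le C\,E\Ent(f\mid\xi,R_U)\le C\,E\Ent(f\mid R_U).
\]
Given $R_U$ alone, the unrevealed visible nodes and the hidden nodes form an RBM whose weight matrix is a submatrix of $W$. In it, the conditional odds of $x_i=1$ given $h$ are at most $e^{r-U}=\eta_0$. By Lemma \ref{lem:frozen} and \eqref{eq:chain},
\[
E\Ent(f\mid R_U)\le C\,E\Ent(f\mid R_U,h)\le C\,E\Ent(f\mid h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:entropy}]
Lemmas \ref{lem:smooth} and \ref{lem:compare} prove \eqref{eq:entropy} when $d_j\ge A\omega_j$ for all $j$. In general, let $R_A$ be as in Lemma \ref{lem:margin}. Then \eqref{eq:entropy} holds for the conditional law given $R_A$, and trivially so if every hidden node has been revealed. Averaging gives
\[
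\Ent f\le C\,E\Ent(f\mid R_A)\le\frac C{\delta+\epsilon}E\Ent(f\mid R_A,h)+C\epsilon^2N\,Ef .
\]
Finally, $E\Ent(f\mid R_A,h)\le E\Ent(f\mid h)$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{The one-parameter model}

The following lemma is proved in Appendix \ref{app:dyn}.

\begin{lemma}\label{lem:cstar}
Let $c<0$, $r=s=|c|$ and $\beta=a=0$. Then $\rho$ is strictly increasing in $|c|$, and $\rho=1$ at $c=c_\star$. Uniformly in $c\in[c_\star,-1]$, we have $\delta=\Theta(c-c_\star)$, and $G$ has a fixed point within $O(\delta)$ of $\bar\phi$.
\end{lemma}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Part (i) follows from Theorem \ref{thm:main} and Lemma \ref{lem:cstar}.

For (ii), the one-parameter model is the homogeneous machine with $r=s=|c|$ and $\beta=a=0$. By \eqref{eq:window}, Proposition \ref{pro:lower} and Lemma \ref{lem:cstar}, its Gibbs sampler has mixing time $\tau=\Theta(T(\delta,n))=\Theta(T(c-c_\star,n))$. The comparison in Section \ref{subsec:setup} gives $\max(1,2\tau-3)\le\tau(K_{c,n})\le2\tau$.

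For (iii), the Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakov} bounds the TV distance by $1-\frac12e^{-\KL}$. By \eqref{eq:KL}, the worst-case distance of $K_{c_\star,n}$ at time $2t+2$ is at most $1-\frac12e^{-Cn/t^2}$. In view of (ii), the distance at time $\lfloor\tau(K_{c_\star,n})/2\rfloor$ stays bounded away from $1$. This rules out cutoff.
\end{proof}

\section{Conclusion}

The largest slope of a one-dimensional map decides whether all RBMs of a given type mix rapidly. When that slope is one, the worst case needs order $\sqrt N$ sweeps.

Some questions remain. For $\rho>1$, Theorem \ref{thm:main} concerns only the worst case, and particular machines can still be fast. The one-parameter model with $c>|c_\star|$ is an example \cite{kqww}. We have not treated $\rho=1+\delta$ with $\delta\downarrow0$, where Lemma \ref{lem:influence} is unavailable. By analogy with \cite{dlp}, we expect a worst-case mixing time of $\sqrt N\,e^{\Theta(\delta^2N)}$ there, up to constants. It would also be interesting to know whether one of the two bounds on the row and column sums can be dropped, as in the bipartite hard-core model \cite{ll,cly}.

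\begin{thebibliography}{99}

\bibitem{ajkpv} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong. Entropic independence I: modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105, 2021.

\bibitem{bb} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{Journal of Functional Analysis}, 276:2582--2588, 2019.

\bibitem{bl} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geometric and Functional Analysis}, 10:1028--1052, 2000.

\bibitem{bcdp} A.-S. Boudou, P.~Caputo, P.~Dai~Pra, and G.~Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{Journal of Functional Analysis}, 232:222--258, 2006.

\bibitem{ccyz} X.~Chen, Z.~Chen, Y.~Yin, and X.~Zhang. Rapid mixing at the uniqueness threshold. arXiv:2411.03413, 2024.

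\bibitem{cfyz} X.~Chen, W.~Feng, Y.~Yin, and X.~Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. In \emph{FOCS}, 2021.

\bibitem{edge} X.~Chen, Z.~Ju, T.~Miao, Y.~Yin, and X.~Zhang. Edge-tilting field dynamics: rapid mixing at the uniqueness threshold and optimal mixing for Swendsen--Wang dynamics. arXiv:2604.10525, 2026.

\bibitem{cly} X.~Chen, J.~Liu, and Y.~Yin. Uniqueness and rapid mixing in the bipartite hardcore model. arXiv:2305.00186, 2023.

\bibitem{ce} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022.

\bibitem{cordero} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Archive for Rational Mechanics and Analysis}, 161:257--269, 2002.

\bibitem{dsc} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{The Annals of Applied Probability}, 6:695--750, 1996.

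\bibitem{dlp} J.~Ding, E.~Lubetzky, and Y.~Peres. The mixing time evolution of Glauber dynamics for the mean-field Ising model. \emph{Communications in Mathematical Physics}, 289:725--764, 2009.

\bibitem{fgy} W.~Feng, H.~Guo, and M.~Yang. Rapid mixing in positively weighted restricted Boltzmann machines. arXiv:2604.00963, 2026.

\bibitem{kqww} Y.~Kwon, Q.~Qin, G.~Wang, and Y.~Wei. A phase transition in sampling from Restricted Boltzmann Machines. arXiv:2410.08423, 2024.

\bibitem{llp} D.~A. Levin, M.~J. Luczak, and Y.~Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. \emph{Probability Theory and Related Fields}, 146:223--265, 2010.

\bibitem{ll} J.~Liu and P.~Lu. FPTAS for \#BIS with degree bounds on one side. In \emph{STOC}, 2015.

\bibitem{tosh} C.~Tosh. Mixing rates for the alternating Gibbs sampler over restricted Boltzmann machines and friends. In \emph{ICML}, pages 840--849, 2016.

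\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{wang} S.~Wang. Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.

\bibitem{weitz} D.~Weitz. Counting independent sets up to the tree threshold. In \emph{STOC}, 2006.

\end{thebibliography}

\appendix

\section{Properties of the Dynamical System}\label{app:dyn}

\begin{proof}[Proof of Lemma \ref{lem:tangent}]
On $(0,s)$, the logarithmic derivative of $q(y)\,y(1-y/s)$ is
\begin{equation}\label{eq:logder}
-\tanh\frac{\beta+y}2+\frac1y-\frac1{s-y}.
\end{equation}
This function has a negative derivative, tends to $+\infty$ as $y\to0$, and is negative at $s/2$ because $\beta>-s/2$. So it has a unique zero $\bar y\in(0,s/2)$, which is smooth in $(s,\beta)$.

On $[0,s]$, the function $\theta/q(y)=\theta(2+2\cosh(\beta+y))$ lies above $y(1-y/s)$ and touches it at $\bar y$. The two functions thus have the same tangent line at $\bar y$, which is $\ell$. Since $(\theta/q)''\ge2\theta$, we get $\theta/q(y)\ge\ell(y)+\theta(y-\bar y)^2$ on $\R$. Hence
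\[
q(y)(\ell(y)-D)\le\theta-q(y)\big(\theta(y-\bar y)^2+D\big).
\]
Choose $Y$ such that $q\ell\le\theta/2$ outside $[-Y,Y]$. The claim is immediate outside this interval. Inside it, $q$ is bounded below, and the claim follows from the last display.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cstar}]
Here $\rho=\max_y\sigma'(y)\,y(|c|-y)$. Its derivative with respect to $|c|$ is $\bar y\,\sigma'(\bar y)>0$. At $c=c_\star$ we have $|c|-x_\star=1+e^{x_\star}$ and $1/x_\star=\sigma(x_\star)$. So \eqref{eq:logder} vanishes at $x_\star$. Thus $\bar y=x_\star$ and $\rho=x_\star\sigma(x_\star)=1$. It follows that $\delta=\Theta(c-c_\star)$ on $[c_\star,-1]$.

The map $G$ is the second iterate of $\phi\mapsto c\,\sigma(\phi)$. That map is decreasing, so it has a unique fixed point $\phi^*$, which is smooth in $c$. Since $|c_\star|=x_\star(1+e^{x_\star})$, at $c=c_\star$ we have $\alpha=\sigma(-x_\star)$ and $\phi^*=-x_\star=\bar\phi$. As $\bar\phi$ is also smooth in $c$, we get $|\phi^*-\bar\phi|=O(c-c_\star)$.
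\end{proof}

\section{Technical Proofs}

\subsection{Proof of Lemma \ref{lem:frozen}}\label{app:frozen}

For a positive function $g$ of one layer, let $\mathcal G(g)=E\sum_i(\partial_i\sqrt g)^2$, with the sum over that layer. We first show that, for $g$ a function of $v$,
\begin{equation}\label{eq:reverse}
\mathcal G\big(E[g\mid h]\big)\le C\,E\Ent(g\mid h).
\end{equation}

Fix $h$, and let $h^j$ be $h$ with coordinate $j$ flipped. Put $\pi=\mu(\cdot\mid h)$, $F(h)=\pi(g)$ and $\nu=g\pi/F(h)$. The likelihood ratio $L_j(v)=\mu(v\mid h^j)/\pi(v)$ is proportional to $\exp(\pm\sum_iW_{ij}v_i)$ and has mean one. So $L_j\le e^s$ and $|\partial_iL_j|\le e^sw_{ij}$.

The matrix $(w_{ij})$ has operator norm at most $\sqrt{rs}$. For a unit vector $x$, the function $\sum_jx_jL_j$ therefore has bounded differences whose squares sum to at most $e^{2s}rs$. Since $\pi$ is a product measure, McDiarmid's bound on the Laplace transform and the variational bound give
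\[
\sum_j(\nu(L_j)-1)^2\le\tfrac12e^{2s}rs\,\KL(\nu\|\pi).
\]
Now $F(h^j)=F(h)\nu(L_j)$, so $(\partial_j\sqrt F)^2\le F(h)(\nu(L_j)-1)^2$. Summing over $j$ and averaging over $h$ proves \eqref{eq:reverse}. The same proof applies with the layers exchanged.

Next, the $\mathsf{Ber}(p)$ law satisfies $\Ent g\le\chi(p)\,(\sqrt{g(1)}-\sqrt{g(0)})^2$ with
\[
\chi(p)=\frac{p(1-p)}{1-2p}\log\frac{1-p}p\le\frac12 ,
\]
and this inequality tensorizes \cite{dsc}. Note that $\chi(p)\to0$ as $p\to0$ or $p\to1$. Let $\chi_0$ be the supremum of $\chi$ outside $(\eta_0,1-\eta_0)$.

Let $f_0=f$, $f_1=E[f_0\mid h]$, $f_2=E[f_1\mid v]$, and so on. By \eqref{eq:chain}, $D_k=\Ent f_k-\Ent f_{k+1}$ is the expected entropy of $f_k$ given the other layer. Hence $D_k\le\frac12\mathcal G(f_k)$ for odd $k$, and $D_k\le\chi_0\mathcal G(f_k)$ for even $k$. By \eqref{eq:reverse}, $\mathcal G(f_{k+1})\le CD_k$. So for even $k$,
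\[
D_{k+1}\le CD_k,\qquad D_{k+2}\le\chi_0C^2D_k .
\]
Choose $\eta_0\in(0,1/2)$ so that $\chi_0C^2\le1/2$. The sampler is ergodic, so $\Ent f_k\to0$. Therefore $\Ent f=\sum_kD_k\le2(1+C)D_0$. \qed

\subsection{Proof of Lemma \ref{lem:influence}}\label{app:weitz}

A \emph{submachine} is obtained by keeping some of the nodes and the weights between them. Its law has the form \eqref{eq:normal}, with $S_j$ summed over the kept visible nodes, with arbitrary visible biases, and with arbitrary $d_j\ge-\eta_1\omega_j$. The numbers $\omega_j$ are always those of the full machine.

Fix signs $\zeta_j=\pm1$. Replace every $d_j$ by $d_j+u\zeta_j\omega_j$, and let a dot denote the derivative at $u=0$. In a submachine, write $L_i$ for the marginal log-odds of $v_i$, and $-\beta-y_j$ for that of $h_j$. With $M=1/\eta_1$, we claim that
\begin{equation}\label{eq:induction}
|\dot y_j|\le M\ell(y_j),\qquad|\dot L_i|\le M\theta\sum_{j\text{ kept}}w_{ij}.
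\end{equation}
We use induction on the number of nodes. For a single node, the sums over neighbors below are empty and no hypothesis is needed.

\medskip\noindent\textbf{Hidden nodes.} We have $y_j=d_j-\log E\prod_ke^{-w_{kj}v_{kj}}$, with the expectation taken after deleting $j$. Insert the factors one at a time. Each insertion changes only a visible bias, so
\[
y_j=d_j+\sum_{k\text{ kept}}z_k,\qquad z_k=-\log E_k\big[e^{-w_{kj}v_{kj}}\big]=\int_0^{w_{kj}}\sigma(\pm L_k-x)\,\df x\ge0 .
\]
Here $E_k$ and $L_k$ refer to a submachine without $j$, and $\pm L_k$ is the log-odds of $v_{kj}$. Since $r\theta\le1$ and $j$ is absent, the induction hypothesis gives $|\dot L_k|\le M(1-\theta w_{kj})$. By \eqref{eq:linear},
\[
|\dot z_k|\le M(1-\theta w_{kj})\big((1-2\alpha)z_k+\alpha^2w_{kj}\big)\le M\big((1-2\alpha)z_k+\alpha^2(w_{kj}-\theta w_{kj}^2)\big).
\]
The terms $w_{kj}-\theta w_{kj}^2$ are nonnegative, so we may sum them over all visible nodes of the full machine. Using $-d_j\le\eta_1\omega_j$ and $\alpha^2\theta=2\eta_1$, we obtain
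\[
|\dot y_j|\le\omega_j+M\big((1-2\alpha)(y_j-d_j)+\alpha^2s-2\eta_1\omega_j\big)\le M\ell(y_j).
\]

\noindent\textbf{Visible nodes.} Fixing $v_i$ amounts to deleting $i$ and adding $w_{ij}v_{ij}$ to each $d_j$. Pass from the values for $v_i=0$ to those for $v_i=1$ one hidden node at a time. This gives
\[
L_i=a_i+\sum_{j\text{ kept}}\pm\int_0^{w_{ij}}\sigma(-\beta-y_j-x)\,\df x .
\]
Each $y_j$ refers to a submachine without $i$, in which $d_j$ is unchanged and the other $d_k$ are unchanged or increased. By the induction hypothesis, the monotonicity of $\ell$, and Lemma \ref{lem:tangent},
\[
|\dot L_i|\le M\sum_{j\text{ kept}}\int_0^{w_{ij}}q(y_j+x)\,\ell(y_j+x)\,\df x\le M\theta\sum_{j\text{ kept}}w_{ij}.
\]
This proves \eqref{eq:induction}.

\medskip
In the full machine, differentiating $P(h_j=1)=\sigma(-\beta-y_j)$ gives
\[
\Big|\sum_k\zeta_k\omega_k\Cov(h_j,h_k)\Big|=q(y_j)|\dot y_j|\le M\theta=2/\alpha^2 .
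\]
It remains to choose $\zeta_k$ to be the sign of $\Cov(h_j,h_k)$. \qed

\subsection{Proof of Lemma \ref{lem:cov}}\label{app:cov}

\subsubsection{A Bochner inequality}

Let $\pi$ be a positive law on $\{0,1\}^n$, and let $E$ be its expectation. Let $p_i$ be the conditional probability that $v_i=1$ given the other coordinates. For a real function $f$, define
\[
\mathcal Lf=\sum_i(v_i-p_i)\partial_if,\qquad u_i=p_i(1-p_i)\partial_if,\qquad\Gamma_i=p_i(1-p_i)(\partial_if)^2 .
\]
Then $E[g\,\mathcal Lf]=\sum_iE[u_i\partial_ig]$ for all $g$. So $\mathcal L$ is self-adjoint and nonnegative, and its kernel consists of the constants. Also $u_i^2\le\Gamma_i/4$. For $i\ne k$, put $J_{ik}=\partial_i\partial_k\log\pi$.

\begin{lemma}\label{lem:bochner}
For $i\ne k$, let $\tilde J_{ik}=\tilde J_{ki}$ be a function that does not depend on $v_i$ or $v_k$. Let $B_{ik}=B_{ki}\le\bar B$ be a constant that bounds both $|J_{ik}|$ and $|\tilde J_{ik}|$. Let $\Lambda_{ik}\ge0$ be a function that does not depend on $v_i$ and satisfies
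\begin{equation}\label{eq:charge}
(1-x)\,\Lambda_{ik}|_{v_k=0}+x\,\Lambda_{ik}|_{v_k=1}\ge|\tilde J_{ik}|\,x(1-x)\qquad(0\le x\le1).
\end{equation}
Then, with $C_0$ depending only on $\bar B$,
\[
E(\mathcal Lf)^2\ge\sum_iE\Big[\Gamma_i\Big(1-\sum_{k\ne i}\big(\Lambda_{ik}+C_0B_{ik}^2\big)\Big)\Big]+\sum_{i\ne k}E\big[(\tilde J_{ik}-J_{ik})u_iu_k\big].
\]
\end{lemma}

\begin{proof}
The diagonal terms of $E(\mathcal Lf)^2$ sum to $\sum_iE\Gamma_i$. Fix $i\ne k$ and condition on all other coordinates. Drop the subscripts from $J$, $\tilde J$ and $B$. It suffices to show that $Q=E[(v_i-p_i)\partial_if\,(v_k-p_k)\partial_kf]$ satisfies
\begin{equation}\label{eq:twospin}
Q-(\tilde J-J)E[u_iu_k]\ge-\tfrac12E[\Lambda_{ik}\Gamma_i+\Lambda_{ki}\Gamma_k]-\tfrac12C_0B^2E[\Gamma_i+\Gamma_k].
\end{equation}
In this proof, implied constants depend only on $\bar B$.

Let $x_0,x_1$ be the values of $\partial_if$, and $P_0,P_1$ those of $p_i(1-p_i)$, at $v_k=0,1$. Let $z_0,z_1$ be the values of $\partial_kf$ at $v_i=0,1$. Put
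\[
\Delta=x_1-x_0=z_1-z_0,\qquad Y=\max(|x_0|,|x_1|,|z_0|,|z_1|),
\]
so that $|\Delta|\le2Y$. Let $m,m'$ be the means of $v_i,v_k$, and let $P,P'$ be their variances.

The log-odds of $v_i$ changes by $J$ when $v_k$ changes from $0$ to $1$, and $|(\log\sigma')'|\le1$. So $P_0/P$ and $P_1/P$ lie in $[e^{-B},e^B]$. The same holds for $p_k(1-p_k)/P'$, and $\partial_ip_k=JP'(1+O(B))$. Each value of $v_k$ has probability at least $P'$, and each value of $v_i$ has probability at least $P$. Hence
\begin{equation}\label{eq:Y}
PP'Y^2\le e^BE[\Gamma_i+\Gamma_k].
\end{equation}
Write $\mathcal R$ for any quantity that is $O\big(PP'(BY|\Delta|+B^2Y^2)\big)$.

Averaging over $v_i$ first gives $Q=E\big[u_i\,\partial_i\big((v_k-p_k)\partial_kf\big)\big]$. Since $v_k-p_k=(v_k-m')-(v_i-m)\partial_ip_k$, we get
\begin{align*}
Q&=P'(P_1x_1-P_0x_0)\Delta-(\partial_ip_k)\big((1-m)z_1+mz_0\big)Eu_i\\
&=P'P_1\Delta^2-JPP'x_0z_0+\mathcal R .
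\end{align*}
Similarly, $(\tilde J-J)E[u_iu_k]=(\tilde J-J)PP'x_0z_0+\mathcal R$. So the left side of \eqref{eq:twospin} is at least
\[
e^{-B}PP'\Delta^2-\tfrac12|\tilde J|PP'(x_0^2+z_0^2)+\mathcal R .
\]
By \eqref{eq:charge} with $x=m'$,
\[
E[\Lambda_{ik}\Gamma_i]\ge|\tilde J|P'\min(P_0x_0^2,P_1x_1^2)=|\tilde J|PP'x_0^2+\mathcal R .
\]
In the same way, $E[\Lambda_{ki}\Gamma_k]\ge|\tilde J|PP'z_0^2+\mathcal R$. Completing the square in $\Delta$ gives $e^{-B}PP'\Delta^2+\mathcal R\ge-O(B^2PP'Y^2)$. Together with \eqref{eq:Y}, this proves \eqref{eq:twospin}.
\end{proof}

\subsubsection{The choice of $A$ and $\gamma$}

Let $\pi$ be the law \eqref{eq:posterior}, with $d_j\ge A\omega_j$, $A\ge1$ and $\gamma\le1/4$. The second derivative of $y\mapsto\log(1+e^{-\beta-y})$ is $q$. Hence
\[
J_{ik}=\sum_jW_{ij}W_{kj}(q_{ikj}-\gamma),
\]
where $q_{ikj}$ is the average of $q\big(d_j+\sum_{l\ne i,k}w_{lj}v_{lj}+x+x'\big)$ over $x\in[0,w_{ij}]$ and $x'\in[0,w_{kj}]$. Put
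\[
y_{ij}=d_j+S_j-w_{ij}v_{ij},\qquad\bar q_{ij}=\max_{0\le x\le w_{ij}}q(y_{ij}+x).
\]
Since $|(\log q)'|\le1$ and $q(y)\le e^{-\beta-y}$,
\begin{equation}\label{eq:qbounds}
q_{ikj}\le e^{w_{kj}}\bar q_{ij},\qquad q_{ikj}\le e^{-\beta-d_j}.
\end{equation}
We will apply Lemma \ref{lem:bochner} with
\[
B_{ik}=\sum_jw_{ij}w_{kj}(e^{-\beta-d_j}+\gamma),\qquad\bar B=rs(e^{-\beta}+1).
\]
The constant $C_0$ then does not depend on $A$ or $\gamma$.

\medskip\noindent\textbf{The main term.} Let $X_{ij}=\sum_{k\ne i}w_{kj}e^{w_{kj}}(v_{kj}-\alpha)^2$, which is at most $se^s$. Require $A\ge2e^s/(1-2\alpha)$. By \eqref{eq:linear} and $e^{w_{kj}}\le1+e^sw_{kj}$,
\[
X_{ij}\le(1-2\alpha)(y_{ij}-d_j)+\alpha^2(s_j-w_{ij})+e^s\omega_j\le\ell(y_{ij})-D_{ij},
\]
where $D_{ij}=(\tfrac12-\alpha)d_j+\alpha^2(s-s_j+w_{ij})$. Let $y\ge y_{ij}$ be a point where the maximum defining $\bar q_{ij}$ is attained. As $\ell$ is increasing, Lemma \ref{lem:tangent} gives
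\[
\bar q_{ij}X_{ij}\le\theta-C^{-1}\min\{1,(y-\bar y)^2+D_{ij}\}.
\]
Define
\[
g_{ij}=\min(d_j,1)+w_{ij}+s-s_j+(S_j-\bar y)^2\le C .
\]
If $d_j>1$, the minimum above is at least $1/2-\alpha$. If $d_j\le1$, then $|y-S_j|\le d_j+w_{ij}$ gives $(S_j-\bar y)^2\le C\big((y-\bar y)^2+D_{ij}\big)$. In both cases the minimum is at least $g_{ij}/C$. So there is $\eta_2>0$, independent of $A$ and $\gamma$, with
\[
\bar q_{ij}X_{ij}\le\theta-2\eta_2g_{ij}.
\]

\noindent\textbf{The error term.} By Cauchy--Schwarz,
\[
C_0\sum_{k\ne i}B_{ik}^2\le\sum_jw_{ij}\varepsilon_j,\qquad\text{where }\varepsilon_j=C_0r\,\omega_j(e^{-\beta-d_j}+\gamma)^2 .
\]
Since $\omega_j\le\min(d_j/A,s^2)$, we have $\varepsilon_j\le C(A^{-1}+\gamma^2)\min(d_j,1)$, with $C$ independent of $A$ and $\gamma$. Now fix $A$ large and $\gamma$ small so that
\begin{equation}\label{eq:choice}
\varepsilon_j\le\min(\eta_2,\theta/4)\min(d_j,1),\qquad\gamma\le4\eta_2,\qquad\gamma se^s+\theta/4\le(1-3\gamma)\theta .
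\end{equation}
Then
\begin{equation}\label{eq:key}
\bar q_{ij}X_{ij}+\varepsilon_j\le\theta-\eta_2g_{ij}.
\end{equation}

\subsubsection{Proof of \eqref{eq:covS}}

Take
\[
\tilde J_{ik}=\sum_jW_{ij}W_{kj}\,q_{ikj},\qquad\Lambda_{ik}=\sum_jw_{ij}w_{kj}\,q_{ikj}\,(v_{kj}-\alpha)^2 .
\]
Condition \eqref{eq:charge} holds because the mean square of $v_{kj}-\alpha$ is at least the variance of $v_k$, under any law. By \eqref{eq:qbounds}, \eqref{eq:key} and $\theta\sum_jw_{ij}\le1-\delta$,
\[
1-\sum_{k\ne i}(\Lambda_{ik}+C_0B_{ik}^2)\ge1-\sum_jw_{ij}(\bar q_{ij}X_{ij}+\varepsilon_j)\ge\sum_jw_{ij}(\theta\delta+\eta_2g_{ij}).
\]
Moreover,
\[
\sum_{i\ne k}(\tilde J_{ik}-J_{ik})u_iu_k=\gamma|W^Tu|^2-\gamma\sum_{i,j}w_{ij}^2u_i^2 .
\]
Since $\gamma u_i^2\le\eta_2\Gamma_i$, the last sum is absorbed by the term $w_{ij}$ in $g_{ij}$. Lemma \ref{lem:bochner} therefore gives
\[
E(\mathcal Lf)^2\ge\gamma E|W^Tu|^2+C^{-1}\sum_{i,j}E[w_{ij}\kappa_j\Gamma_i]\ge\sum_jE\Big[\Big(\gamma+\frac{\kappa_j}C\Big)(W^Tu)_j^2\Big].
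\]
The last step uses $(W^Tu)_j^2\le s\sum_iw_{ij}u_i^2\le s\sum_iw_{ij}\Gamma_i$.

We conclude by duality, as in the $L^2$ proof of the Brascamp--Lieb inequality. For $x\in\R^{n'}$, let $g=x\cdot(S-ES)$ and choose $f$ with $\mathcal Lf=g$. Since $\partial_ig=-(Wx)_i$,
\[
Eg^2=E[g\,\mathcal Lf]=-E[x\cdot W^Tu]\le\Big(\sum_jx_j^2\,E\frac1{\gamma+\kappa_j/C}\Big)^{1/2}(Eg^2)^{1/2}.
\]
As $\kappa_j$ is bounded, this gives $\gamma Eg^2\le\sum_jx_j^2(1-C^{-1}E\kappa_j)$, which is \eqref{eq:covS}.

\subsubsection{Proof of \eqref{eq:covv}}

This time take $\tilde J_{ik}=J_{ik}$ and $\Lambda_{ik}=\sum_jw_{ij}w_{kj}|q_{ikj}-\gamma|(v_{kj}-\alpha)^2$. Since $q\le1/4$,
\[
|q_{ikj}-\gamma|\le\max\{(1-4\gamma)q_{ikj},\gamma\}\le e^{w_{kj}}\max\{(1-4\gamma)\bar q_{ij},\gamma\}.
\]
Hence
\[
\sum_{k\ne i}(\Lambda_{ik}+C_0B_{ik}^2)\le\sum_jw_{ij}\max\big\{(1-4\gamma)\bar q_{ij}X_{ij}+\varepsilon_j,\ \gamma se^s+\varepsilon_j\big\}.
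\]
By \eqref{eq:key} and $\varepsilon_j\le\theta/4$, the first entry of the maximum is at most $(1-4\gamma)\theta+4\gamma\varepsilon_j\le(1-3\gamma)\theta$. By \eqref{eq:choice}, so is the second. The whole sum is thus at most $1-3\gamma$, and Lemma \ref{lem:bochner} gives
\[
E(\mathcal Lf)^2\ge3\gamma\sum_iE\Gamma_i=3\gamma E[f\,\mathcal Lf].
\]
So every nonzero eigenvalue of $\mathcal L$ is at least $3\gamma$. Applying the resulting Poincar\'e inequality to $x\cdot v$ gives
\[
\Var(x\cdot v)\le\frac1{3\gamma}\sum_ix_i^2\,E[p_i(1-p_i)]\le\frac1{3\gamma}\sum_ix_i^2\Var v_i .
\]
This is \eqref{eq:covv}, and the proof of Lemma \ref{lem:cov} is complete. \qed

\end{document}
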